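# Distributed Adaptive Optimization with One Sparse Upload per Worker

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study smooth, strongly convex stochastic optimization with $M$ workers, each of which has time to compute $T$ stochastic gradients. We show that nearly linear speedup is possible when every worker uploads **only once during the whole run**. The upload is a momentum vector restricted to $k$ of the $d$ coordinates. Once $M$ and $T$ exceed explicit thresholds, the error is
$$O\Big(\log^3(2\kappa)\cdot\frac dk\cdot\frac{\sigma^2}{\mu MT}\Big),$$
where $\mu$ is the strong convexity constant, $\kappa$ the condition number and $\sigma^2$ the noise level. Up to logarithms, this is the cost of estimating a single Gaussian mean with the same communication. The noise law may be unknown and may vary with the query point, subject to a directional fourth-moment bound. The uploads are staggered in time. In the same model, we prove that a synchronized protocol needs $\Omega(\sqrt\kappa)$ uploads per worker to match this rate when $M$ and $d$ are large.

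## 1 INTRODUCTION

In a parameter-server system, workers compute stochastic gradients and a server maintains the model. One broadcast delivers the model to every worker, but the uploads must be collected from each worker separately. The manuscript [1] reduces this traffic by combining non-synchronous uploads, sparsification and adaptive moment estimates. Its workers still upload after every mini-batch. We ask how few uploads these three ingredients permit, if the running time must remain nearly optimal.

**System architectures.** In a synchronized system, all workers upload together. Averaging local solutions at the end uses one upload per worker, but its speedup guarantees need higher-order smoothness [26]. For general smooth objectives, Woodworth et al. [25] showed that synchronized methods cannot beat the better of accelerated mini-batch SGD and a single machine, up to logarithms. Mini-batch acceleration takes about $\sqrt\kappa$ rounds.

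Analyses of asynchronous SGD [2, 20] show that delays and unequal worker speeds can be tolerated, but the workers upload repeatedly. One can force a single upload by assigning a fresh cohort of workers to each accelerated round. Only a $1/\sqrt\kappa$ fraction of the workers is then useful at any time, and the error grows by a factor of about $\sqrt\kappa$. We know of no better earlier single-upload guarantee for this class.

**Gradient compression.** Unbiased sparsification [24] shortens messages at the price of extra variance. With exact gradients, independent compressors can reduce the total volume [16]. With stochastic gradients, NEOLITHIC [15] keeps the linear speedup and uses at least about $(1+\omega)\sqrt\kappa$ uploads per worker, where $\omega$ is the variance parameter of the compressor. Recent methods [4, 11] give further trade-offs between time and volume. In all of these, every worker uploads throughout the run.

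**Adaptive optimization.** Adam and AMSGrad [17, 22] keep exponential averages of the gradient and of its square, and [1] uses past second moments to choose which coordinates to send. Our workers keep similar averages. They use the second moment to complete the noise in their upload to a prescribed, nearly Gaussian law. The server can tolerate much more noise of this law than a variance analysis would suggest.

**Our contributions.**

- We give a protocol in which each worker uploads one $k$-sparse vector, with the error stated in the abstract (Theorem 3). For $k=d$, it needs only $\tilde O(\kappa)$ workers, whatever the dimension.
- We prove that $R$ synchronized rounds give a speedup of at most $O(R^4)$ until $R$ is of order $\sqrt\kappa$, even for Gaussian noise (Theorem 4). Thus staggering the uploads helps even when all workers have the same speed.
- The main tool is a convergence theorem for momentum under noise that is matched to the momentum decay (Theorem 1). Its Lyapunov function contains the entropy of the iterates.

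Several ingredients come from earlier work. Multiple momentum buffers appear in [19]. Matching noise to friction is the fluctuation–dissipation relation [18], used for colored-noise thermostats in [7]. The decomposition into dyadic time scales is related to private continual counting [12, 13]. Compensating for an estimated noise covariance is familiar from sampling [3, 8, 9]. Our central limit argument follows Bonis [5], and our hard instance adapts [10, 21].

**Roadmap.** Section 2 fixes the model. Section 3 analyzes the server, and Section 4 constructs the uploads. Section 5 proves the main upper and lower bounds. Section 6 discusses limitations.

## 2 BACKGROUND AND NOTATIONS

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x^{\otimes2}=xx^\top$. The minimizer of $f$ is $w^*$, and $f^*=f(w^*)$. The letters $c,C$ denote positive absolute constants that may change between lines.

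### 2.1 Distributed stochastic optimization

There are $M$ workers and $T$ time slots. In each slot, a worker may query one point $w\in\mathbb R^d$ and receive $\nabla f(w)+\xi$. Each query uses fresh, independent randomness, so a sample cannot be evaluated at two points. Between slots, workers may upload and the server may broadcast. Broadcasts are not charged.

Let $k$ divide $d$, and partition the coordinates into $d/k$ blocks of size $k$.

- **A1.** (Curvature) $f$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.
- **A2.** (Initial gap) A point $w_0$ with $f(w_0)-f^*\le\Delta_0$ is given.
- **A3.** (Noise) The law of $\xi$ depends only on $w$ and has mean zero. Moreover, $\mathbb E\langle u,\xi\rangle^4\le\nu^4$ for every unit vector $u$ supported on one block. We put $\sigma^2=d\nu^2>0$.

The numbers $\mu,L,\Delta_0,\nu$ are known, but the noise laws are not. Assumption **A3** implies $\mathbb E\|\xi\|^2\le\sigma^2$. It holds for every $k$ when the noise is sub-Gaussian with parameter $c\nu$. For $k=1$, it holds for coordinate-wise bounded noise with arbitrary correlations.

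### 2.2 Entropy and transport

Let $h$ denote differential entropy and $W_2$ the quadratic Wasserstein distance. Let $G$ be a standard Gaussian in $\mathbb R^n$, and write $\mathrm{KL}(X)$ for the relative entropy of $X$ with respect to $G$. Thus
$$\mathrm{KL}(X)=\tfrac12\mathbb E\|X\|^2+\tfrac n2\log(2\pi)-h(X)\ge0. \tag{1}$$
If $X$ has a smooth density $\rho$, the inequalities of Talagrand [23] and Gross [14] state that
$$W_2^2(X,G)\le2\,\mathrm{KL}(X)\le\mathbb E\|X+\nabla\log\rho(X)\|^2. \tag{2}$$
If $G$ is independent of $X$, joint convexity of relative entropy, applied to an optimal coupling, gives
$$\mathrm{KL}\big((X+G)/\sqrt2\big)\le\tfrac12W_2^2(X,G). \tag{3}$$

## 3 MOMENTUM OPTIMIZATION WITH NOISY REPORTS

In Sections 3 and 4 we divide $f$ and its oracle by $L$, so that $L=1$ and $\mu=1/\kappa$. We describe one epoch, which reduces an error bound $\Delta$ to $\Delta/4$.

Let $A\ge4$ be an integer constant to be fixed, and set
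$$J=\lceil\log_2(A^2\kappa)\rceil,\qquad N=A2^J,\qquad \eta=2^{-J}\sqrt\kappa,\qquad \theta=\frac{\Delta}{AJd}.$$
Then
$$N\eta=A\sqrt\kappa,\qquad N\eta^2\le1/A. \tag{4}$$
For $0\le j\le J$, let $\beta_j=1-2^{-j}$. Define weights $p_J=1/2$ and $p_j=1/(2J)$ for $j<J$, and put
$$P_j=\sum_{l\ge j}p_l,\qquad s_j^2=\frac{(1-\beta_j^2)\theta}{p_j},\qquad \lambda_j=\frac{2^jp_js_j}{\eta P_j}.$$
Since $1-\beta_j^2\ge2^{-j}$ and $P_j\le1$,
$$\lambda_j^2\ge\frac{2^j\theta}{2J\eta^2}. \tag{5}$$

Along the iterates $w_t$, define exact momenta by $m_{j,0}=0$ and $m_{j,t}=\beta_jm_{j,t-1}+\nabla f(w_t)$. At step $t$, the server requests noisy reports of
$$a_{0,t}=\nabla f(w_t),\qquad a_{j,t}=m_{j-1,t-1}\quad(1\le j\le J).$$

> **Algorithm 1: One epoch at the server**
>
> **Input:** a point $w$ and a bound $\Delta$.
>
> **Initialize:** $w_1\sim\mathcal N(w,\theta I)$ and $y_{j,0}\sim\mathcal N(0,p_j\theta I)$, independently.
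>
> **For** $t=1,\dots,N$:
> 1. Broadcast $w_t$ and obtain reports $\hat a_{0,t},\dots,\hat a_{J,t}$.
> 2. Set $y_{j,t}=\beta_jy_{j,t-1}-\eta P_j2^{-j}\hat a_{j,t}$ for every $j$.
> 3. Set $w_{t+1}=w_t+\eta\sum_jy_{j,t}$.
>
> **Output:** $\hat w=N^{-1}\sum_{t=1}^Nw_t$.

Write $\hat a_{j,t}=a_{j,t}-\lambda_j\Xi_{j,t}$ and $\Xi_t=(\Xi_{j,t})_{j\le J}$. Let $\mathcal F_t$ contain everything the server has received or generated before the reports of step $t$.

- **B1.** (Nearly Gaussian reports) Conditionally on $\mathcal F_t$, the vector $\Xi_t$ has mean zero, $\mathbb E\|\Xi_{J,t}\|^2\le C_0d$, and $\mathrm{KL}(\Xi_t)\le C_0(J+1)d/N$.

**Theorem 1.** *For every $C_0$ there is an $A$ such that the following holds. Under **A1** and **B1**, if $\mathbb Ef(w)-f^*\le\Delta$, then $\mathbb Ef(\hat w)-f^*\le\Delta/4$.*

**Remark 1.** *The noise injects energy of order $\Delta/J$ at every step, so adding up its variances proves nothing. We show that friction removes this energy, except for an amount controlled by the total change in entropy.*

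In this section, $C$ may depend on $C_0$ but not on $A$. Define auxiliary velocities by $v_{j,0}=y_{j,0}/p_j$ and
$$v_{j,t}=\beta_jv_{j,t-1}+s_j\Xi_{j,t}-\eta\nabla f(w_t),\qquad \bar v_t=\sum_jp_jv_{j,t}. \tag{6}$$
The server cannot compute them individually, but it knows their weighted average.

**Lemma 1.** $w_{t+1}=w_t+\eta\bar v_t$.

*Proof.* Put $m_{-1,t}=0$ and $\delta_{j,t}=m_{j,t}-m_{j-1,t}$. Since $\beta_0=0$ and $\beta_j-\beta_{j-1}=2^{-j}$,
$$\delta_{j,t}=\beta_j\delta_{j,t-1}+2^{-j}a_{j,t}.$$
Let $\zeta_{j,t}=v_{j,t}+\eta m_{j,t}$, so that $\zeta_{j,t}=\beta_j\zeta_{j,t-1}+s_j\Xi_{j,t}$. Induction gives $y_{j,t}=p_j\zeta_{j,t}-\eta P_j\delta_{j,t}$. Finally $\sum_jP_j\delta_{j,t}=\sum_jp_jm_{j,t}$, so $\sum_jy_{j,t}=\bar v_t$. □

Let $Z_t=(w_{t+1},v_{0,t},\dots,v_{J,t})$, and define
$$H(w,v)=f(w)-f^*+\tfrac12\sum_jp_j\|v_j\|^2,\qquad E_t=\mathbb EH(Z_t),$$
$$\Phi_t=E_t-\theta h(Z_t),\qquad q_t^2=\mathbb E\|v_{J,t}\|^2.$$

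**Lemma 2.** $\Phi_t\le\Phi_{t-1}+\eta^2E_t-2^{-J-2}q_{t-1}^2+C\Delta/N$.

*Proof.* We split the step into two parts and omit time indices.

*Step 1: friction and noise.* Let $Z=Z_{t-1}$. Obtain $Z'$ by replacing each $v_j$ with $v_j'=\beta_jv_j+s_j\Xi_j$. Put $u_j=v_j\sqrt{p_j/\theta}$, define $u_j'$ likewise, and set
$$\Xi_j'=\beta_j\Xi_j-\sqrt{1-\beta_j^2}\,u_j\quad(j<J),\qquad \Xi_J'=\Xi_J.$$
For $j<J$, the map $(u_j,\Xi_j)\mapsto(u_j',\Xi_j')$ is a rotation. Hence the linear map $(Z,\Xi)\mapsto(Z',\Xi')$ has determinant $\beta_J^d$. Since $Z$ is $\mathcal F_t$-measurable,
$$h(Z')+h(\Xi')\ge h(Z',\Xi')\ge h(Z)+h(\Xi\mid\mathcal F_t)+d\log\beta_J.$$
Let $Q=\frac12\mathbb E(\|\Xi\|^2-\|\Xi'\|^2)$. Applying (1) to $\Xi'$, and conditionally to $\Xi$, gives
$$h(Z')-h(Z)\ge Q+d\log\beta_J-C_0(J+1)d/N. \tag{7}$$
All second moments are finite and $h(Z_0)>-\infty$, so this also shows inductively that the entropies are finite.

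Rotations preserve norms, so the buffers $j<J$ gain expected energy exactly $\theta Q$. Since $\Xi_J$ is conditionally centered, buffer $J$ gains
$$(1-\beta_J^2)\Big(\tfrac\theta2\mathbb E\|\Xi_J\|^2-\tfrac14q_{t-1}^2\Big)\le C\theta d\,2^{-J}-2^{-J-2}q_{t-1}^2.$$
The term $\theta Q$ cancels against (7). Also $-\log\beta_J\le2^{1-J}$, and both $\theta d2^{-J}$ and $\theta(J+1)d/N$ are at most $\Delta/N$. Thus $\mathbb EH-\theta h$ increases by at most $C\Delta/N-2^{-J-2}q_{t-1}^2$.

*Step 2: gradient and motion.* We subtract $\eta g$ from every velocity, where $g=\nabla f(w_t)$, and then add $\eta\bar v_t$ to the position. Both maps are volume-preserving bijections, so they preserve entropy. The kinetic energy changes by $-\eta\langle g,\bar v_t\rangle-\frac{\eta^2}2\|g\|^2$. By smoothness, $f$ increases by at most $\eta\langle g,\bar v_t\rangle+\frac{\eta^2}2\|\bar v_t\|^2$. Jensen's inequality gives $\|\bar v_t\|^2\le2H(Z_t)$, which completes the proof. □

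**Lemma 3.** $\max_{t\le N}E_t\le C\Delta$ *and* $\sum_{t=0}^Nq_t^2\le CN\Delta/A$.

*Proof.* Let $\mathcal Z=\int e^{-H/(2\theta)}$. Nonnegativity of relative entropy gives $\Phi_t\ge E_t/2-\theta\log\mathcal Z$. By strong convexity and the initialization,
$$\log\mathcal Z\le\frac d2\Big[\log(4\pi\theta\kappa)+\sum_j\log\frac{4\pi\theta}{p_j}\Big],\qquad h(Z_0)\ge\frac d2\Big[\log(2\pi e\theta)+\sum_j\log\frac{2\pi e\theta}{p_j}\Big].$$
Therefore $\theta(\log\mathcal Z-h(Z_0))\le\frac12\theta d\log\kappa\le\Delta$. Smoothness gives $E_0\le\Delta+\theta d(J+2)/2\le2\Delta$. Summing Lemma 2 and using (4),
$$\tfrac12E_t+2^{-J-2}\sum_{s<t}q_s^2\le C\Delta+\tfrac14\max_{s\le N}E_s.$$
Maximizing over $t$ proves the first claim. The second follows from $2^J=N/A$ and $q_N^2\le4E_N$. □

*Proof of Theorem 1.* Let $\Psi_t=\mathbb E\langle w_{t+1}-w^*,v_{J,t}\rangle$. By (6), Lemma 1 and convexity,
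$$\eta\,\mathbb E[f(w_t)-f^*]\le\beta_J\Psi_{t-1}-\Psi_t+\eta\,\mathbb E\langle\bar v_t,v_{J,t}\rangle. \tag{8}$$
Lemma 3 and the Cauchy–Schwarz inequality give
$$|\Psi_t|\le C\sqrt{\kappa\Delta}\,q_t\le C\sqrt\kappa\,\Delta,\qquad \mathbb E\langle\bar v_t,v_{J,t}\rangle\le C\sqrt\Delta\,q_t,\qquad \sum_{t=0}^Nq_t\le CN\sqrt{\Delta/A}.$$
Sum (8), using $(1-\beta_J)\sqrt\kappa=\eta$, and divide by $N\eta=A\sqrt\kappa$. By convexity,
$$\mathbb Ef(\hat w)-f^*\le C\Delta/A+C\Delta/\sqrt A.$$
This is at most $\Delta/4$ when $A$ is large enough. □

## 4 STRATEGY FOR FORMING THE UPLOADS

A worker can estimate $a_{j,t}$ without uploading anything beforehand. It follows the broadcasts and keeps a stochastic momentum. The variance of this estimate is of order $2^j$, which matches the allowance in (5). It remains to make the error nearly Gaussian with the prescribed covariance.

### 4.1 Formulation

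The worker estimates its own noise covariance and adds Gaussian noise with the complementary covariance. Write $\mathrm{clip}_b(V)$ for the matrix obtained from a positive semidefinite $V$ by capping its eigenvalues at $b$.

**Theorem 2.** *Let $Y_1,\dots,Y_n\in\mathbb R^k$ be independent and centered, with $\mathbb E\langle u,Y_i\rangle^4\le c_i^4$ for all unit $u$. Suppose $\sum_ic_i^2\le1/2$ and $\max_ic_i^2\le\alpha\le1/k$. From independent copies $Y_i'',Y_i'''$, form*
$$\hat\Gamma=\mathrm{clip}_{1/2}\Big(\tfrac12\sum_i(Y_i''-Y_i''')^{\otimes2}\Big).$$
*Given all these variables, draw $G\sim\mathcal N(0,I-\hat\Gamma)$. Then $X=\sum_iY_i+G$ is centered, and*
$$W_2^2\big(X,\mathcal N(0,I)\big)\le Ck^2\alpha.$$

*Proof.* Let $W=\sum_iY_i$ and $\Gamma=\mathrm{Cov}(W)\preceq I/2$. We repeatedly use
$$\sum_i\mathbb E\|Y_i\|^4\le k^2\sum_ic_i^4\le k^2\alpha. \tag{9}$$
Before clipping, the covariance estimate is unbiased. Clipping is the Frobenius projection onto a convex set containing $\Gamma$. Hence (9) gives $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le Ck^2\alpha$.

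Since $W_2^2$ is convex under mixtures, we may condition on $\hat\Gamma$. Put $Q=(I-\hat\Gamma)^{-1}\preceq2I$. The density $\rho$ of $X$ satisfies $\nabla\log\rho(X)=-\mathbb E[QG\mid X]$, so
$$X+\nabla\log\rho(X)=\mathbb E[W-\hat\Gamma QG\mid X]. \tag{10}$$
Take further independent copies $Y_i'$, and define
$$D_i=(Y_i'-Y_i)\mathbf 1\{\|Y_i'-Y_i\|\le1\},\qquad \ell_i=\exp\big(\langle D_i,QG\rangle-\tfrac12\langle D_i,QD_i\rangle\big).$$
For a bounded scalar function $\varphi$, first shift $G$ and then exchange $Y_i$ with $Y_i'$. This gives
$$\mathbb E[D_i\ell_i\varphi(X)]=\mathbb E[D_i\varphi(X+D_i)]=-\mathbb E[D_i\varphi(X)].$$
Thus $\mathbb E[D_i(1+\ell_i)\mid X]=0$. Also $\mathbb E[Y_i'\mid X]=0$. Consequently (10) equals $\mathbb E[U_1+U_2+U_3\mid X]$, where
$$U_1=\sum_i(Y_i-Y_i'+D_i),\qquad U_2=\Big(\tfrac12\sum_iD_i^{\otimes2}-\hat\Gamma\Big)QG,\qquad U_3=\tfrac12\sum_iD_i\big(\ell_i-1-\langle D_i,QG\rangle\big).$$

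*Step 1.* The summands of $U_1$ are independent and centered, and vanish unless $\|Y_i-Y_i'\|>1$. So $\mathbb E\|U_1\|^2\le\sum_i\mathbb E\|Y_i-Y_i'\|^4\le Ck^2\alpha$.

*Step 2.* By (9), the matrix $\frac12\sum_iD_i^{\otimes2}$ has Frobenius variance at most $Ck^2\alpha$. For unit $u$, its bias satisfies
$$0\le u^\top\Big(\Gamma-\tfrac12\sum_i\mathbb ED_i^{\otimes2}\Big)u\le\tfrac12\sum_i\mathbb E\big[\langle u,Y_i-Y_i'\rangle^2\|Y_i-Y_i'\|^2\big]\le Ck\alpha.$$
The squared Frobenius norm of the bias is therefore at most $Ck^3\alpha^2\le Ck^2\alpha$. Since $\mathrm{Cov}(QG)\preceq2I$,
$$\mathbb E\|U_2\|^2\le Ck^2\alpha+C\|\hat\Gamma-\Gamma\|_F^2.$$

*Step 3.* Let $\psi(x)=e^x-1-x$. Integrating over $G$ gives
$$4\,\mathbb E\|U_3\|^2=\sum_{i,l}\mathbb E\big[\langle D_i,D_l\rangle\,\psi(\langle D_i,QD_l\rangle)\big].$$
The arguments of $\psi$ lie in $[-2,2]$, where $0\le\psi(x)\le2x^2$. Since $\|D_i\|\le1$, the diagonal terms sum to at most $Ck^2\alpha$. For $i\ne l$, independence bounds the fourth moments of both inner products by $Ck^2c_i^4c_l^4$. By Hölder's inequality, these terms sum to at most
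$$Ck^{3/2}\Big(\sum_ic_i^3\Big)^2\le Ck^2\alpha.$$
Now apply (2) and average over $\hat\Gamma$. □

### 4.2 Efficient implementation

Assign $r$ workers to each triple (step $t$, level $j$, block), with no worker assigned twice. Let $B$ be a batch size, and put $\Lambda_j^2=r\lambda_j^2/2$. All vectors in Algorithm 2 are restricted to the assigned block.

> **Algorithm 2: A worker assigned to step $t$ and level $j$**
>
> **Initialize:** $m=0$ and $V=0$. If $j=0$, take $\beta=0$ and process only step $t$. Otherwise take $\beta=\beta_{j-1}$ and process steps $1,\dots,t-1$.
>
> **For** each processed step $s$:
> 1. Draw stochastic gradients $g_1,\dots,g_{3B}$ at $w_s$.
> 2. Set $m\leftarrow\beta m+B^{-1}\sum_{l\le B}g_l$.
> 3. Set $V\leftarrow\beta^2V+(2B^2)^{-1}\sum_{l\le B}(g_{B+l}-g_{2B+l})^{\otimes2}$.
>
> **At step $t$:** draw a vector from $\mathcal N\big(m,\ \Lambda_j^2I-\mathrm{clip}_{\Lambda_j^2/2}(V)\big)$. Round each coordinate, without bias, to a neighboring multiple of $\Lambda_j/\sqrt N$. Upload the result and stop.

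On each block, the server forms $\hat a_{j,t}$ by averaging the $r$ uploads and adding independent $\mathcal N(0,\lambda_j^2I/2)$ noise. An epoch uses $rN(J+1)d/k$ workers and $3BN$ time slots. A worker's moment estimates occupy $O(k^2)$ numbers.

**Proposition 1.** *Assume **A1** and **A3**, and suppose*
$$B\ge Nk,\qquad rB\ge8AJ^2\eta^2\sigma^2/\Delta. \tag{11}$$
*Then **B1** holds with an absolute constant $C_0$ that does not depend on $A$. With $A$ fixed by Theorem 1 and $\mathbb Ef(w)-f^*\le\Delta$, the expected upload length, averaged over the workers, is $O(k\log(2\kappa))$ bits.*

*Proof.* The workers assigned to step $t$ have not uploaded before, so their randomness is independent of $\mathcal F_t$. Conditionally on $\mathcal F_t$, their query points are fixed and all their gradient noises are independent.

For one such worker, $(m-a_{j,t})/\Lambda_j$ is a sum of independent centered vectors. A gradient that has been discounted $n$ times contributes a vector with $c_i=\beta^n\nu/(B\Lambda_j)$. By (5) and (11),
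$$\sum_ic_i^2\le\frac{2^j\nu^2}{B\Lambda_j^2}\le\frac{4AJ^2\eta^2\sigma^2}{rB\Delta}\le\frac12,\qquad \max_ic_i^2\le\frac1B\le\frac1{Nk}.$$
Theorem 2 applies, with $V/\Lambda_j^2$ as the unclipped covariance estimate. After division by $\Lambda_j$, rounding adds a centered error of squared norm at most $k/N$. So the normalized error of an upload is centered, and its squared $W_2$ distance to a standard Gaussian is at most $Ck/N$.

Couple the $r$ errors independently with standard Gaussians. The coupling differences are independent and centered, so the same bound holds for the sum of the errors divided by $\sqrt r$. By (3), each block of $\Xi_{j,t}$ has relative entropy at most $Ck/N$. It is centered and has second moment at most $Ck$. The $(J+1)d/k$ blocks are conditionally independent, which proves **B1**.

For the length, Lemma 3 gives $\mathbb E\|\nabla f(w_s)\|^2\le C\Delta$, so $\mathbb E\|a_{j,t}\|^2\le C4^j\Delta$. By (4) and (5), $\mathbb E\|a_{j,t}\|^2/\Lambda_j^2\le CJ^2d$. The transmitted integers therefore have average second moment at most $CNJ^2$. An integer $z$ has a prefix code of length $O(\log(2+z^2))$, and Jensen's inequality finishes the proof. □

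## 5 NON-SYNCHRONOUS OPTIMIZATION WITH ONE UPLOAD

### 5.1 Staggered uploads

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under **A1**–**A3**. Put*
$$\epsilon=C\log^3(2\kappa)\,\frac dk\,\frac{\sigma^2}{\mu MT},\qquad S=\max\big\{1,\lceil\log_4(\Delta_0/\epsilon)\rceil\big\},$$
*and suppose*
$$M\ge C\,\frac dk\,\kappa\log(2\kappa)\,S,\qquad T\ge Ck\kappa^2S.$$
*Then a protocol using at most $T$ time slots outputs $\hat w$ with $\mathbb Ef(\hat w)-f^*\le\epsilon$. Each worker uploads at most once, at a time fixed in advance, and sends $k$ coordinates. The expected total upload is $O(Mk\log(2\kappa))$ bits.*

*Proof.* Normalize $L=1$, and fix $C_0$ and $A$ by Proposition 1 and Theorem 1. Then $N=O(\kappa)$ and $J=O(\log(2\kappa))$. Run $S$ consecutive epochs on disjoint sets of workers, each starting from the previous output. Epoch $s$ uses the bound $\Delta=4^{S-s+1}\epsilon$ and a fraction
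$$\omega_s=2^{s-S-2}+\frac1{2S}$$
of both the workers and the time. These fractions sum to at most one. Take
$$r=\Big\lfloor\frac{\omega_sMk}{N(J+1)d}\Big\rfloor,\qquad B=\Big\lfloor\frac{\omega_sT}{3N}\Big\rfloor.$$
The hypotheses on $M$ and $T$ give $r\ge1$ and $B\ge Nk$. Hence
$$rB\ge\frac{4^{s-S}MTk}{192N^2(J+1)d}.$$
Since $N^2\eta^2=A^2\kappa$, condition (11) holds as soon as
$$\epsilon\ge384A^3J^2(J+1)\,\frac dk\,\frac{\kappa\sigma^2}{MT}.$$
This is true for a large enough $C$. The first epoch starts with $\Delta=4^S\epsilon\ge\Delta_0$, and each epoch divides the error bound by four. Undoing the normalization gives the result. □

The rate cannot be improved by more than logarithmic factors. For $f(w)=\frac\mu2\|w-\vartheta\|^2$ with isotropic Gaussian noise, the task is to estimate a Gaussian mean. Even a centralized estimator has error $\Omega(\sigma^2/(\mu MT))$, which covers $k=d$. Braverman et al. [6] prove that any interactive protocol with $b\ge d$ bits in total has error $\Omega(d\sigma^2/(\mu Tb))$, in our notation. So Theorem 3 is within $O(\log^4(2\kappa))$ of the best protocol with the same bit budget, however often its workers may upload.

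**Corollary 1.** *(Bounded delay) Suppose an upload and the next broadcast together take at most $\tau$ slots. Then Theorem 3 still holds, with a larger $C$, if also $T\ge C\tau\kappa S$.*

*Proof.* Use half of the time for computation, and wait $\tau$ slots after each of the $NS$ steps. □

**Corollary 2.** *(Unequal noise levels) Suppose block $b$ satisfies **A3** with its own known constant $\nu_b>0$. Then Theorem 3 holds, with a larger $C$, for $\sigma^2=k\sum_b\nu_b^2$.*

*Proof.* Put $\nu^2=\sigma^2/d$. On block $b$, replace $r$ by $r\lceil\nu_b^2/\nu^2\rceil$, including in the definition of $\Lambda_j$. The estimates in Proposition 1 remain valid, and the number of workers at most doubles. □

### 5.2 Synchronized uploads

In an *$R$-round protocol*, the workers exchange everything they know at the end of each round. Within a round, each worker queries adaptively on its own. Messages and computation are unrestricted, and the output follows the last exchange.

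The lower bound of [25] uses rare, large gradient errors and a dimension that grows polynomially with $M$. A comparison with Theorem 3 needs a bound within our noise class.

**Theorem 4.** *Suppose $2\le R+1\le\sqrt\kappa/33$ and $d\ge CR^3\log(2MTR)$. Let the noise be $\mathcal N(0,\nu^2I/2)$, which satisfies **A3** for every $k$. For every $R$-round protocol there is an $f$ satisfying **A1** such that*
$$f(0)-f^*\le\frac{C\sigma^2}{\mu TR^4},\qquad \mathbb Ef(\hat w)-f^*\ge\frac{c\,\sigma^2}{\mu TR^4}.$$

*Proof.* *Step 1: the instance.* Let $K=R+1$ and $\delta=1/(64K^{3/2})$. Draw $u_1,\dots,u_K$ independently and uniformly from the unit sphere. For $q\le K$, define
$$\phi_q(z)=\max\Big\{2\|z\|-3,\ \max_{j\le q}\big(\langle u_j,z\rangle-j\delta\big)\Big\},$$
$$\tilde\phi_q(w)=\min_z\Big\{\phi_q(z)+\tfrac8\delta\|z-w\|^2\Big\},\qquad f_q(w)=\tfrac\mu2\|w\|^2+\mu\sqrt K\,\tilde\phi_q(w).$$
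Take $f=f_K$. Since $\phi_q$ is convex and $2$-Lipschitz, the minimizing $z$ lies within $\delta/8$ of $w$. Moreover, $\phi_q-\delta/8\le\tilde\phi_q\le\phi_q$ and $\|\nabla\tilde\phi_q\|\le2$. The function $f$ is $\mu$-strongly convex, with smoothness at most $\mu(1+1024K^2)\le L$.

We first use Gaussian noise with coordinate variance $\nu_1^2$, chosen so that
$$4T\mu^2K/\nu_1^2=d\delta^2/1024. \tag{12}$$

*Step 2: each round reveals one vector.* Call $w$ *$q$-good* if $\|w\|\ge4$, or if $|\langle u_j,w\rangle|\le\delta/4$ for all $j\ge q$. Then $\phi_q=\phi_K$ on the ball of radius $\delta/8$ around $w$. Indeed, the radial piece dominates there in the first case, and piece $q$ dominates all later pieces in the second. Hence $\nabla f_q(w)=\nabla f(w)$.

Consider the modified execution in which round $q$ is answered using $f_q$. Everything before round $q$ is independent of $u_q,\dots,u_K$. Fix one worker in round $q$, and compare its observations with a null experiment in which it receives $\mu w$ plus noise. Its null queries are independent of $u_q,\dots,u_K$. By concentration on the sphere, the null probability that one of them is not $q$-good is at most $2TKe^{-d\delta^2/512}$.

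The mean of each answer differs between the two experiments by at most $2\mu\sqrt K$. By (12), the likelihood ratio has second moment at most $e^{d\delta^2/1024}$ under the null. By the Cauchy–Schwarz inequality, the worker's failure probability in the modified execution is at most
$$\sqrt{2TK}\,e^{-d\delta^2/2048}.$$
The modified output is independent of $u_K$, so it is $K$-good except with probability $2e^{-d\delta^2/512}$. Finally, the event
$$\mathcal O=\big\{|\langle u_i,u_j\rangle|\le1/(2K)\text{ for all }i\ne j\big\}$$
fails with probability at most $K^2e^{-d/(8K^2)}$. Take a union bound over workers and rounds. With probability at least $1/2$, the event $\mathcal O$ holds, the true and modified executions agree, and the output is $K$-good.

*Step 3: the error.* Every $K$-good point has $f(w)\ge-2\mu K^{3/2}\delta=-\mu/32$. On $\mathcal O$, the point $w^\circ=-\sum_ju_j/(4\sqrt K)$ satisfies $\|w^\circ\|^2\le3/32$ and $\phi_K(w^\circ)\le-1/(8\sqrt K)$. Hence $f^*\le-5\mu/64$. By averaging, some choice of the vectors in $\mathcal O$ gives expected error at least $3\mu/128$.

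For this choice, $\|\sum_ju_j\|^2\le3K/2$. Bounding the maximum below by the average of its linear pieces gives $f^*\ge-3\mu/4-\mu/32$. Since $f(0)\le0$, we have $f(0)-f^*\le\mu$.

Finally, replace $f(w)$ by $\varrho^2f(w/\varrho)$ with $\varrho^2=\nu^2/(2\nu_1^2)$. This preserves **A1**, gives the stated noise level, and multiplies errors by $\varrho^2$. By (12), $\mu\varrho^2$ is an absolute constant times $\sigma^2/(\mu TK^4)$. □

Thus a synchronized protocol with fewer than $c\sqrt\kappa$ rounds has speedup $O(\kappa^2)$, even when $M$ is far larger than $\kappa^2$. On the same instances, once its thresholds are met, Theorem 3 with $k=d$ gives speedup $\Omega(M/\log^3(2\kappa))$ from one upload per worker.

## 6 CONCLUSION

With staggered timing, one sparse momentum vector from each worker suffices to optimize any smooth, strongly convex objective at nearly the optimal statistical rate.

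The result has several limits. It assumes a common objective, a shared schedule and known problem constants, and it does not charge for the $O(\kappa S)$ broadcasts. We do not claim that the thresholds on $M$ and $T$, or the logarithmic factors, are optimal. Assumption **A3** is stronger than a bound on the total variance. In particular, for $k=d$, our $\sigma^2$ can be much larger than $\mathbb E\|\xi\|^2$ when the noise is concentrated in a few directions. We do not know whether one upload per worker, at a data-dependent time, can attain the total-variance rate in that case.

## REFERENCES

[1] Anonymous. Distributed Adaptive Optimization with Gradient Sparsification. Manuscript.

[2] A. Agarwal and J. Duchi. Distributed delayed stochastic optimization. *NIPS*, 2011.

[3] S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

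[4] G. Begunov and A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795, 2026.

[5] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields* 178, 2020.

[6] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[7] M. Ceriotti, G. Bussi, and M. Parrinello. Langevin equation with colored noise for constant-temperature molecular dynamics simulations. *Physical Review Letters* 102, 2009.

[8] T. Chen, E. Fox, and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

[9] A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. *COLT*, 2023.

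[10] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR* 21, 2020.

[11] Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.

[12] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. *FOCS*, 2024.

[13] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[14] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1975.

[15] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

[16] Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.

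[17] D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[18] R. Kubo. The fluctuation-dissipation theorem. *Reports on Progress in Physics* 29, 1966.

[19] J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

[20] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

[21] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.

[22] S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6, 1996.

[24] J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

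[25] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[26] Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR* 14, 2013.
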